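# An Osgood Condition Decides When an Interior Trust Region Algorithm Can Drop Its Projected Gradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu's interior trust region algorithm for linearly constrained minimization scales the trust region by the square roots of the variables and guards each step with a projected gradient. We show that this guard cannot be removed. For any values of the parameters, there is a primal and dual nondegenerate linear program in four variables on which the unguarded iterates converge to a nonoptimal point. This happens from an open set of starting points, with any step lengths that keep the iterates interior.

We then replace the square root by a continuous function $d$ with $d(0)=0$ and with $d(t)$ and $t/d(t)$ positive and nondecreasing for $t>0$. Under Liu's compactness and nondegeneracy assumptions, the unguarded algorithm solves all convex $C^2$ problems if and only if $\int_0^1dt/d(t)=\infty$. Linear programs already defeat scalings of order $t\log^a(1/t)$ for every $a>1$. When the integral diverges, all limit points satisfy the Karush-Kuhn-Tucker (KKT) conditions also for polynomial objectives of degree at most four, and for all $C^2$ objectives if a simple cap on the radius is added. Without the cap, this can fail in degree five.

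*Key words:* Linear constraints, Trust region algorithms, Interior algorithms, Affine scaling, Counterexamples, Osgood condition.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{1.1}$$

where $f\in C^2(\mathbb R^n)$, $A\in\mathbb R^{m\times n}$, and a feasible point $x^0>0$ is given.

Algorithm IPTR of Liu [8] computes two vectors in each iteration. One solves a trust region subproblem in which the $i$th variable is scaled by $\sqrt{x_i}$. The other is a projected gradient, called a watch dog, which replaces the first when certain tests fail. Under compactness and nondegeneracy assumptions, [8] obtains the KKT conditions at all limit points, second order conditions at one of them, and a 2-step quadratic local rate. The watch dog is eventually idle near a strong local minimizer. Moreover, in unconstrained minimization an exact solution of the subproblem needs no such help. It is therefore natural to ask whether these results hold without the watch dog.

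They do not, even for linear programming. In suitable units, the unguarded algorithm fails on

$$\min\ x_1+4x_4\quad\text{subject to}\quad x_1+x_3+2x_4=2,\ \ -x_1+x_2-16x_4=1,\ \ x\ge0. \tag{1.2}$$

The feasible set is a triangle, the problem is nondegenerate, and the optimal value is $0$. From an open set of starting points the objective stays above $1$, although every subproblem is solved exactly and every step is accepted. No choice of step lengths that keeps the iterates interior avoids this. Neither does a small perturbation of the data.

We also find exactly how much the scaling must change. Replace $\sqrt{x_i}$ by $d(x_i)$, where $d$ has the monotonicity properties given in Section 2.1. Under the assumptions of [8], the unguarded algorithm solves all convex problems if and only if

$$\int_0^1\frac{dt}{d(t)}=\infty. \tag{1.3}$$

This is Osgood's condition from the theory of ordinary differential equations. It says that the boundary is infinitely far away in the metric defining the trust region.

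With a cap on the radius at points where a multiplier estimate is sufficiently negative, (1.3) is also necessary and sufficient for KKT limit points with general $f$. For example, the capped algorithm with $d(t)=t\log(e+1/t)$ has the global properties stated above for IPTR, and it takes no gradient steps. It converges Q-quadratically if some limit point is a strong local minimizer on the boundary and the Hessian is Lipschitz continuous near that point. For this scaling the cap is unnecessary for polynomials of degree at most four, but it cannot be omitted in degree five.

The model and the square root scaling come from Coleman and Li [3], [4], who recognized that truncation at the boundary can make steps too short. Comparison with a scaled gradient step is used in [4], [5] and [8]. The effect of truncation on the local rate at degenerate solutions is studied in [6]. Methods based on Dikin's scaling $d(t)=t$ can keep the whole trust region feasible and need no gradient step; see [1], [12] and [15]. Condition (1.3) locates the dividing line between these two families.

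The closest earlier failure result is that of Wächter and Biegler [14], from which we take the aim of defeating all step lengths at once. Their example has a nonlinear constraint and infeasible iterates. Related failures are analyzed in [2] and [7], and [2] shows that a class of feasible line search interior methods is immune. For linear programming, Dikin's method converges under primal nondegeneracy [13], and the counterexample of Mascarenhas [9] uses a degenerate problem and very long steps. In our linear examples the iterates are feasible, the problem is nondegenerate, and the steps may be long or short. We know of no earlier example of this kind for the model of [8], and of no earlier characterization of the safe scalings.

Section 2 defines the algorithm. Section 3 gives the examples showing that (1.3) is necessary, and Section 4 proves that it is sufficient. The example of degree five is in Section 5, and Section 6 contains final remarks.

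Norms are Euclidean, and superscripts count iterations. We write $X=\operatorname{diag}(x)$, $|G|=\operatorname{diag}(|g_i|)$ and $H=\nabla^2f(x)$. A feasible point is *interior* if $x>0$. Open sets of interior points are open relative to $\{Ax=b\}$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## 2. The Algorithm without a Watch Dog

At a local minimizer $x$ of (1.1) there is a vector $w$ such that

$$Ax=b,\quad x\ge0, \tag{2.1}$$
$$X(\nabla f(x)+A^Tw)=0, \tag{2.2}$$
$$(\nabla f(x)+A^Tw)_i\ge0\quad\text{whenever }x_i=0, \tag{2.3}$$
$$z^T\nabla^2f(x)z\ge0\quad\text{for all }z\in\mathcal N(x), \tag{2.4}$$

where $\mathcal N(x)=\{z:Az=0,\ z_i=0\text{ whenever }x_i=0\}$. Condition (2.2) is complementarity, and (2.1)–(2.3) are the KKT conditions. We use the assumptions of [8]:

- **(A1)** The set $\mathcal L$ of feasible points with $f(x)\le f(x^0)$ is compact.
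- **(A2)** The matrix $AXA^T$ is nonsingular on $\mathcal L$.
- **(A3)** If (2.1) and (2.2) hold and $x_i=0$, then $(\nabla f(x)+A^Tw)_i\ne0$.

### 2.1. The Scaled Subproblem

Following [8], set

$$w=-(AXA^T)^{-1}AX\nabla f(x),\qquad g=\nabla f(x)+A^Tw,\qquad M=H+X^{-1}|G|,$$

and let $\psi(s)=\nabla f(x)^Ts+\frac12s^TMs$. Note that $AXg=0$, and that $g^Tz=\nabla f(x)^Tz$ when $Az=0$. The function

$$\pi(x)=g^TXg$$

is continuous on $\mathcal L$ and vanishes exactly at the points satisfying (2.2).

A *scaling* is a continuous nondecreasing function $d$ on $[0,\infty)$, with $d(0)=0$ and $d(t)>0$ for $t>0$, such that

$$\omega(t)=t/d(t)$$

is nondecreasing. Examples are $t^p$ for $0<p\le1$ and $t\log^a(e^a+1/t)$ for $a>0$. These satisfy (1.3) exactly when $p=1$ and $a\le1$, respectively.

With $D=\operatorname{diag}(d(x_i))$, let $\Delta x$ be any solution of

$$\min\{\psi(s):As=0,\ \|D^{-1}s\|\le\delta\}. \tag{2.5}$$

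By the optimality conditions for trust region subproblems [11], there is $\lambda\ge0$ such that $W=M+\lambda D^{-2}$ is positive semidefinite on the null space of $A$, and

$$z^T(W\Delta x+g)=0\ \text{ whenever }Az=0,\qquad \lambda(\delta-\|D^{-1}\Delta x\|)=0. \tag{2.6}$$

Put $Q=\Delta x^TW\Delta x=-g^T\Delta x\ge0$. Since $\Delta x^TM\Delta x=Q-\lambda\delta^2$, we have

$$-\psi(\alpha\Delta x)=\alpha(1-\alpha/2)Q+\tfrac12\alpha^2\lambda\delta^2. \tag{2.7}$$

### 2.2. The Step Length

We keep the step length of [8]. Let $\tilde x_i=x_i$ if $g_i\ge0$ or $x_i>\|g\|$, and let $\tilde x_i=-\max(1,x_i)$ otherwise. Define

$$\theta=\frac{\|\tilde Xg\|+|\psi(\Delta x)|}{1+\|\tilde Xg\|+|\psi(\Delta x)|},\qquad \sigma=\max(\tau_\sigma,1-\theta),$$

$$\beta=\min\{x_i/|\Delta x_i|:\Delta x_i<0\},\qquad \alpha=\min(\tau_\alpha,\sigma\beta). \tag{2.8}$$

Here $\min\emptyset=\infty$, $\tau_\sigma\in(0,1)$ and $\tau_\alpha\in[1,2)$. Unlike [8], we allow $\tau_\alpha=1$.

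The trial step $s=\alpha\Delta x$ is judged by

$$\rho=\frac{f(x+s)-f(x)+\frac12s^TX^{-1}|G|s}{\psi(s)}=1+\frac{E}{\psi(s)}, \tag{2.9}$$

where $E=f(x+s)-f(x)-\nabla f(x)^Ts-\frac12s^THs$.

### 2.3. The Algorithm

Fix $0<\eta_1<\eta_2<1$, $0<\tau_1<\tau_2<1<\tau_3$ and $0<\delta_0\le\delta_u$. All results below hold for every choice of the parameters.

**Algorithm TR($d$).** Set $\delta=\delta_0$. For $k=0,1,2,\dots$, do the following at $x=x^k$.

1. *(Capped version only.)* If $g_i<-x_i$ for some $i$, replace $\delta$ by $\min(\delta,\pi(x))$.
2. Solve (2.5). Stop if $\psi(\Delta x)=0$. Otherwise compute $s$ and $\rho$.
3. If $\rho<\eta_1$, replace $\delta$ by a number in $[\tau_1\delta,\tau_2\delta]$ and return to Step 2.
4. Set $x^{k+1}=x+s$ and $\delta^k=\delta$. Choose the next radius in $[\tau_1\delta,\delta]$ if $\rho<\eta_2$, and in $[\delta,\min(\delta_u,\tau_3\delta)]$ otherwise.

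The *plain version* omits Step 1. If the algorithm stops, then $x$ satisfies (2.1)–(2.4), so we consider only infinite runs.

IPTR uses $d(t)=\sqrt t$ and adds three devices to the plain version:

- a *comparison test*, which requires a fixed fraction of the model decrease of a projected gradient step;
- a *sign test*, which requires $\tilde x_i=x_i$ for all small $x_i$;
- a damping factor, at most one, which multiplies the step.

It takes the projected gradient step when either test fails. Our cap is modeled on its damping factor.

## 3. Failure of Convergence

We say that TR($d$) *stalls* on a problem if there is a nonempty open set of interior starting points from which both versions converge to a point violating (2.2). We require this to remain true when (2.8) is replaced by any choice of $\alpha>0$ with $x+\alpha\Delta x>0$.

Since $\delta_0$ is prescribed, we need the freedom to choose units. For $0<\varepsilon\le1$, let $(P_\varepsilon)$ be the problem

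$$\min\ \varepsilon^3f(x'/\varepsilon)\quad\text{subject to}\quad Ax'=\varepsilon b,\ \ x'\ge0.$$

It inherits (A1)–(A3) from (1.1). We describe a run on $(P_\varepsilon)$ in the variable $x=x'/\varepsilon$. The change of units multiplies $g$ by $\varepsilon^2$ and $\psi$ by $\varepsilon^3$, and it leaves the formulas for $\beta$ and $\rho$ unchanged. The trust region becomes that of $d_\varepsilon(t)=d(\varepsilon t)/\varepsilon$, namely

$$\sum_i\omega(\varepsilon x_i)^2(\Delta x_i/x_i)^2\le\delta^2. \tag{3.1}$$

The cap is applied only if $\varepsilon g_i<-x_i$ for some $i$.

### 3.1. Stalling Points

In this section the feasible set is a bounded polygon, written as

$$x=\bar x+ru+yv,\qquad \bar x_n=u_n=0,\quad v_n=1,\quad \bar x_j>0\ \ (j<n).$$

The matrix $A$ has full row rank, and its null space is spanned by $Z=[u\ v]$. Thus $x_n=y$, and $\bar x$ lies inside the edge $y=0$. We regard $f$ and $g$ as functions of $(r,y)$ and write $f_r,f_y$ for the partial derivatives.

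In each example, every vertex has exactly two zero components. The other $n-2$ columns of $A$ are then independent. Since the support of any feasible point contains that of a vertex, (A2) holds.

Assumption (A3) holds if $(f_r,f_y)\ne0$ on the boundary and the derivative of $f$ along each edge is nonzero at both ends of the edge. Indeed, a violation inside an edge would give $g=0$. At a vertex with $x_i=x_j=0$, the derivative along the edge $x_j=0$ is a nonzero multiple of $g_i$.

On the edge $y=0$, the vector $Xg$ lies in the null space of $A$ and has last component zero. It is therefore a multiple of $u$. From $g^Tu=f_r$ and $g^Tv=f_y$ we obtain, with $S=\sum_{j<n}u_j^2/x_j$,

$$g_j=\frac{f_ru_j}{Sx_j}\ \ (j<n),\qquad \gamma(r):=g_n(r,0)=f_y-\frac{f_r}{S}\sum_{j<n}\frac{u_jv_j}{x_j}. \tag{3.2}$$

The following $2\times2$ matrices, with entries indexed by $r$ and $y$, are continuous near $\bar x$:

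$$B=Z^T\Big(H+\operatorname{diag}\Big(\frac{|g_1|}{x_1},\dots,\frac{|g_{n-1}|}{x_{n-1}},0\Big)\Big)Z,$$

$$T=Z^T\operatorname{diag}\big(d_\varepsilon(x_1)^{-2},\dots,d_\varepsilon(x_{n-1})^{-2},0\big)Z.$$

At $\bar x$, put

$$\nu=f_r/B_{rr},\qquad h=f_y-\nu B_{ry}.$$

Thus $-\nu$ is the Newton step along the edge, and $h$ is the multiplier of $y\ge0$ predicted by that step.

We call $\bar x$ a *stalling point* if

$$f_r>0,\ \ B_{rr}>0,\ \ h>0\ \text{ at }\bar x,\qquad \gamma(0)=0,\qquad \gamma(r)\ge0\ \text{ for small }r>0.$$

At such a point the predicted multiplier is positive while the estimate $g_n$ is zero. If $\omega(0+)=0$, then all sufficiently small $\varepsilon$ satisfy

$$\nu\sqrt{T_{rr}}<\delta_0/2,\qquad \varepsilon\|g\|<\min_{j<n}\bar x_j,\qquad \varepsilon|\partial g_n/\partial y|<1\qquad\text{at }\bar x. \tag{3.3}$$

The first lemma bounds the progress of one iteration.

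**Lemma 3.1.** *Let $\omega(0+)=0$, let $\bar x$ be a stalling point, let $\varepsilon$ satisfy (3.3), and let $\kappa>\nu/h$. There are $r_0,y_0,C_1>0$ with the following property for $(P_\varepsilon)$. Suppose that $0<r<r_0$, $0<y<y_0$ and $\delta\in[\delta_0,\delta_u]$, and that $\alpha>0$ satisfies $x+\alpha\Delta x>0$. Then the cap is not applied, $\rho\ge\eta_2$, and the new point satisfies*

$$y^+=(1-t)y,\qquad 0<r-r^+\le t\big(\kappa\gamma(r)+C_1\omega(y)\big) \tag{3.4}$$

*for some $t\in(0,1)$.*

*Proof.* All limits are taken as $(r,y)\to0$ with $r,y>0$. They are uniform in $\delta$ and in the choice of $\Delta x=u\Delta r+v\Delta y$.

By (3.3), near $\bar x$ we have $g_n\ge\gamma(r)-y/\varepsilon\ge-y/\varepsilon$ and $\varepsilon|g_j|<x_j$ for $j<n$. So the cap is not applied.

The trust region gives $|\Delta y|\le\delta_ud_\varepsilon(y)\to0$. The equations in (2.6) read

$$(B_{rr}+\lambda T_{rr})\Delta r+(B_{ry}+\lambda T_{ry})\Delta y=-f_r, \tag{3.5}$$

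$$\Big(\frac{|g_n|}{y}+\frac{\lambda}{d_\varepsilon(y)^2}\Big)\Delta y=-\big[f_y+(B_{ry}+\lambda T_{ry})\Delta r+(B_{yy}+\lambda T_{yy})\Delta y\big]. \tag{3.6}$$

By (3.5), $|\Delta r|\le\nu+o(1)$, whatever the value of $\lambda\ge0$. By (3.3), the first $n-1$ components of the scaled step then have norm less than $\delta_0/2$.

If $\lambda>0$, the trust region constraint is active, so

$$|\Delta y|\ge\tfrac12\delta_0\,d_\varepsilon(y). \tag{3.7}$$

In that case (3.6) gives $\lambda/d_\varepsilon(y)\le C(1+\lambda)$. Hence $\lambda\to0$ in all cases. It follows that $\Delta r\to-\nu$ and that the bracket in (3.6) tends to $h$. In particular, $\Delta r<0$ and $\Delta y<0$.

If $\lambda=0$, then (3.6) gives $y/|\Delta y|=|g_n|/(h+o(1))$. Here $|g_n|\le\gamma(r)+Cy\le\gamma(r)+C\omega(y)$. If $\lambda>0$, then (3.7) gives $y/|\Delta y|\le2\omega(y)/\delta_0$. In both cases

$$\frac{y}{|\Delta y|}\le\frac{\gamma(r)}{h+o(1)}+C\omega(y).$$

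Set $t=\alpha|\Delta y|/y$, which lies in $(0,1)$ because $y^+>0$. Then $r-r^+=t|\Delta r|\,y/|\Delta y|$, which proves (3.4).

Finally, $\alpha<y/|\Delta y|\to0$ and $Q=-f_r\Delta r-f_y\Delta y\to\nu f_r(\bar x)>0$. Thus $-\psi(s)\ge c\alpha$ by (2.7), while $E=O(\alpha^2)$. Hence $\rho\to1$. ∎

The next lemma turns this bound into an invariant region.

**Lemma 3.2.** *Let $\bar x$ be a stalling point, and suppose that one of the following holds:*

*(a) $d(t)=\sqrt t$ and $\gamma'(0)\nu/h<1/2$;*

*(b) $d(t)\ge c\,t\log^a(1/t)$ for small $t$, and $\gamma(r)=O(r^l)$, where $a>1$ and $l(a-1)>a$;*

*(c) $\int_0^1dt/d(t)<\infty$, and $\gamma$ vanishes near $0$.*

*Then $\omega(0+)=0$, and TR($d$) stalls on $(P_\varepsilon)$ whenever (3.3) holds.*

*Proof.* In each case $\int_0^1\omega(t)\,dt/t<\infty$, so $\omega(0+)=0$. Choose $\kappa>\nu/h$ with $\kappa\gamma'(0)<1/2$. This is possible in (b) and (c) because $\gamma'(0)=0$ there. Let $r_0,y_0,C_1$ be given by Lemma 3.1.

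We find a continuous positive function $R$ with $R(0+)=0$ such that, for all small $y$ and all $t\in(0,1)$,

$$R(y)-R((1-t)y)\ge t\big(\kappa\gamma(R(y))+C_1\omega(y)\big). \tag{3.8}$$

In case (a), take $R(y)=K\sqrt y$. The left side is at least $tR(y)/2$, and $\omega(y)=R(y)/K$. So (3.8) holds for large $K$.

In case (b), put $L=\log(1/y)$ and $R(y)=KL^{1-a}$. Since $-\log(1-t)\ge t$, the left side is at least

$$K\big(L^{1-a}-(L+t)^{1-a}\big)\ge K(a-1)t(2L)^{-a}.$$

Also $\omega(y)=O(L^{-a})$, and $\gamma(R(y))=o(L^{-a})$ for fixed $K$. Again (3.8) holds for large $K$.

In case (c), take $R(y)=C_1\int_0^y d\xi/d(\xi)$. Since $d$ is nondecreasing, the left side is at least $C_1ty/d(y)$, as required.

Decrease $r_0$ and $y_0$ so that (3.8) holds for $y<y_0$ and $\kappa\gamma'<1$ on $[0,r_0]$. We may also assume that $f_r$ and $x_1,\dots,x_{n-1}$ are positive on $[0,r_0]\times[0,y_0]$. Let

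$$\mathcal U=\{(r,y):0<y<y_0,\ R(y)<r<r_0\}.$$

This set is open and nonempty. The map $r\mapsto r-t\kappa\gamma(r)$ is strictly increasing. So for $(r,y)\in\mathcal U$, (3.4) and (3.8) give

$$r^+>R(y)-t\kappa\gamma(R(y))-tC_1\omega(y)\ge R(y^+).$$

By induction, a run that starts in $\mathcal U$ stays there, and its radius never decreases.

Both coordinates decrease, so the run converges. At the limit, $x_j>0$ for $j<n$ and $\sum_{j<n}g_ju_j=f_r>0$. Therefore (2.2) fails there. ∎

### 3.2. The Examples

Suppose that $f$ equals $r$ up to a constant and that $u_j\in\{0,\pm1\}$. Put $q_j=u_jv_j$. Then (3.2) gives $B_{rr}>0$ and

$$\gamma(r)=-\frac1S\sum_{j<n}\frac{q_j}{x_j},\qquad \frac h\nu=-\frac1{S(\bar x)}\sum_{j<n}\frac{q_j}{\bar x_j^2}. \tag{3.9}$$

We begin with the scaling of [8].

**Theorem 3.3.** *Let $d(t)=\sqrt t$, and let $(P_\varepsilon)$ be formed from (1.2) with $\varepsilon$ sufficiently small. Then $(P_\varepsilon)$ satisfies (A1)–(A3), and TR($d$) stalls on it. The same holds for every linear program whose data are sufficiently close to those of $(P_\varepsilon)$. On these problems, IPTR with only its comparison test deleted also converges to a nonoptimal point from an open set of starting points.*

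*Proof.* The feasible points of (1.2) are

$$x=(1+r-4y,\ \ 2+r+12y,\ \ 1-r+2y,\ \ y),$$

and $f=1+r$. The vertices are $(0,1,2,0)$, $(2,3,0,0)$ and $(0,17,0,1)$, with objective values $0$, $2$ and $4$. Hence (A1)–(A3) hold.

At $\bar x=(1,2,1,0)$ we have $S=5/2$ and $q=(-4,12,-2)$. By (3.9),

$$\gamma(0)=0,\qquad \gamma'(0)=2/5,\qquad h/\nu=6/5.$$

So $\bar x$ is a stalling point with $\gamma'(0)\nu/h=1/3$, and Lemma 3.2(a) applies.

The zero of $\gamma$ is simple, so it persists under small changes of the data. Nondegeneracy and all the strict inequalities used above, including (3.3), also persist. This proves the statement about nearby problems.

In $\mathcal U$ we have $g_4\ge cr-Cy>cK\sqrt y-Cy>0$ if $r_0$ and $y_0$ are small. Together with the second inequality in (3.3), this shows that $\tilde x'=x'$ in $(P_\varepsilon)$. So the sign test is always passed. The damping factor changes only the step length, which is arbitrary in Lemma 3.2. ∎

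Zeros of $\gamma$ of higher order defeat scalings much closer to Dikin's.

**Theorem 3.4.** *For every $a>1$ there is a linear program with a two-dimensional feasible set that satisfies (A1)–(A3) and has the following property. If a scaling satisfies $d(t)\ge c\,t\log^a(1/t)$ for small $t$, then TR($d$) stalls on $(P_\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* Choose an integer $l>a/(a-1)$, so that $l\ge2$. Define $q_1,\dots,q_{l+1}$ by the partial fraction expansion

$$\sum_{j=1}^l\frac{q_j}{j+r}+\frac{q_{l+1}}{1-r}=-\frac{r^l}{(1-r)\prod_{j=1}^l(j+r)}. \tag{3.10}$$

All $q_j$ are nonzero, and $q_{l+1}=-1/(l+1)!$. Take $f=r$ and

$$x_j=j+r+q_jy\ \ (1\le j\le l),\qquad x_{l+1}=1-r-q_{l+1}y,\qquad x_{l+2}=y_1-y,\qquad x_{l+3}=y.$$

For small $y_1>0$, the feasible set is a trapezoid on which $x_2,\dots,x_l$ are positive. The objective is not constant on any edge, because $q_1q_{l+1}\ne0$. Thus (A1)–(A3) hold.

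By (3.9) and (3.10), $\gamma(r)$ is $r^l$ times a positive smooth function near $0$. Differentiating (3.10) at $r=0$ gives $\sum_{j\le l}q_j/j^2=q_{l+1}$. Therefore $h/\nu=-2q_{l+1}/S(\bar x)>0$, and Lemma 3.2(b) applies. ∎

One convex problem defeats every scaling that violates (1.3).

**Theorem 3.5.** *There is a problem in four variables that satisfies (A1)–(A3), has a $C^\infty$ objective that is strongly convex on the feasible set, and has the following property. If a scaling violates (1.3), then TR($d$) stalls on $(P_\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* Let $\zeta\ge0$ be a convex $C^\infty$ function that vanishes exactly on $[-\frac12,\frac12]$ and satisfies $|\zeta'|\le1$. Take

$$x=(1+r+y,\ \ 1-r+y,\ \ \tfrac14-y,\ \ y),$$
$$f=\tfrac12(r+2)^2+y\big(\zeta(r)-r(r+2)\big)+Ky^2.$$

On the feasible trapezoid we have $|r|\le\frac54$ and $0\le y\le\frac14$. There $f_{rr}\ge\frac12$, $f_{yy}=2K$, and $f_{ry}$ is bounded independently of $K$. So $f$ is strongly convex for large $K$.

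The derivative $f_r=r+2+y(\zeta'-2r-2)$ is positive at $y=0$ and at $y=\frac14$, hence throughout the trapezoid. The slanted edges have directions $(\pm1,1)$. The derivatives along them equal $\zeta(\pm1)>0$ at the lower vertices, and they are positive at the upper vertices for large $K$. Thus (A1)–(A3) hold.

By (3.2), $\gamma(r)=f_y+rf_r=\zeta(r)$. At $\bar x=(1,1,\frac14,0)$ we find

$$f_r=2,\quad f_y=0,\quad g=(1,-1,0,0),\quad B_{rr}=3,\quad B_{ry}=-2.$$

So $h=4/3$, and Lemma 3.2(c) applies. ∎

## 4. Convergence under the Osgood Condition

Throughout this section we assume (A1), (A2) and (1.3). Statements apply to both versions of TR($d$) unless we say otherwise.

The arguments concerning the radius and negative curvature follow the classical pattern of [10] and [11]. The identification of the active set and the resulting bound on the step length adapt Lemmas 3.6 and 3.10 of [8]. Condition (1.3) enters only through Theorem 4.2.

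### 4.1. Global Convergence

**Lemma 4.1.** *Uniformly over interior $x\in\mathcal L$ and $0<\delta\le\delta_u$, every trial step satisfies*

$$\|\Delta x\|\le C\delta,\qquad \lambda\delta\le2\|Dg\|+C\delta,\qquad Q\ge c\,\delta\pi^2, \tag{4.1}$$

$$|\rho-1|\le\frac{\varphi(\delta)}{\pi^2+\lambda}, \tag{4.2}$$

*where $\varphi(\delta)\to0$ as $\delta\to0$. Each iteration uses finitely many trials, and the accepted step satisfies*

$$f(x)-f(x+s)\ge c\,(\alpha Q+\alpha^2\lambda\delta^2). \tag{4.3}$$

*Proof.* The first bound holds because $D$ is bounded on $\mathcal L$. By (2.7),

$$\lambda\delta^2\le-2\psi(\Delta x)\le-2g^T\Delta x-\Delta x^TH\Delta x\le2\|Dg\|\delta+C\delta^2.$$

This gives the second bound, and in particular $\lambda\le C/\delta$.

The vector $z=Xg$ satisfies $Az=0$ and

$$z^TWz=z^THz+\sum_ix_i|g_i|^3+\lambda\sum_i\omega(x_i)^2g_i^2\le C/\delta.$$

By (2.6), $\pi=-z^TW\Delta x$. The Cauchy-Schwarz inequality now gives $\pi^2\le CQ/\delta$.

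Since $\alpha\le\tau_\alpha<2$, (2.7) and (4.1) yield $-\psi(s)\ge c\alpha^2\delta^2(\pi^2+\lambda)$. The Hessian is uniformly continuous on bounded sets, so $E/(\alpha^2\delta^2)\to0$ uniformly as $\delta\to0$. This proves (4.2).

If $\pi=0$ at an interior point and the algorithm does not stop, then $g=0$ and $H$ has negative curvature on the null space of $A$. In that case $\lambda$ has a positive lower bound independent of $\delta$. So (4.2) always makes the loop finite. Finally, $\rho\ge\eta_1$ implies $f(x)-f(x+s)\ge-\eta_1\psi(s)$, which gives (4.3). ∎

The step lengths may tend to zero. The next proof shows that, away from complementarity, they cannot be summable.

**Theorem 4.2.** *We have $\pi(x^k)\to0$. Hence every limit point satisfies (2.1) and (2.2).*

*Proof.* Suppose that $\pi^k\ge\mu>0$ for all large $k$. By (4.2), there is $\delta_1>0$ such that every trial radius at most $\delta_1$ gives $\rho\ge\eta_2$. The cap cannot lower the radius below $\mu$. So $\delta^k$ is bounded away from zero, and (4.1) and (4.3) imply $\sum_k\alpha^k<\infty$.

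On the other hand, $\|\tilde Xg\|\ge\|Xg\|\ge\pi/\|g\|$, so $\theta^k$ is bounded away from zero. Thus $\sigma^k\le1-q$ for some $q\in(0,1)$, and $x^{k+1}\ge qx^k$. With $t_k=q^k\min_ix_i^0$, we obtain $x_i^k\ge t_k$ for all $i$. Since $|\Delta x_i|\le\delta_ud(x_i)$,

$$\alpha^k\ge\min\big(1,\ \tau_\sigma\,\omega(t_k)/\delta_u\big).$$

Moreover,

$$\int_{t_{k+1}}^{t_k}\frac{dt}{d(t)}\le\omega(t_k)\log\frac1q.$$

So (1.3) gives $\sum_k\alpha^k=\infty$. This contradiction shows that $\liminf\pi^k=0$.

By (4.1) and (4.3), $f(x^k)-f(x^{k+1})\ge c(\pi^k)^2\|s^k\|$. Suppose that $\pi^k\ge2\mu>0$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\pi^l<\mu$. Then

$$\|x^l-x^k\|\le\frac{f(x^k)-f(x^l)}{c\mu^2}\to0.$$

This contradicts the uniform continuity of $\pi$ on $\mathcal L$. ∎

**Lemma 4.3.** *Assume also (A3). There are a partition $\mathcal I,\mathcal F$ of the indices and a number $\mu>0$ such that $x_{\mathcal I}^k\to0$, $g_{\mathcal F}^k\to0$, and, for large $k$,*

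$$|g_i^k|\ge\mu\ \ (i\in\mathcal I),\qquad x_j^k\ge\mu\ \ (j\in\mathcal F).$$

*The step lengths are bounded away from zero, and $Q^k+\lambda^k(\delta^k)^2\to0$. For each $i\in\mathcal I$ there is a fixed vector $z^{(i)}$ with $Az^{(i)}=0$ such that, at iteration $k$,*

$$\Big(\frac{|g_i|}{x_i}+\frac{\lambda}{d(x_i)^2}\Big)\Delta x_i=-g_i-(z^{(i)})^TH\Delta x+o(1). \tag{4.4}$$

*Proof.* On the compact set $\{x\in\mathcal L:\pi(x)=0\}$ we have $x_ig_i=0$ for all $i$. By (A3), we also have $x_i+|g_i|\ge2\mu$ there for some $\mu>0$. The iterates approach this set. So there are $\mu_k\to0$ such that, for each $i$ and all large $k$, either

$$x_i^k\le\mu_k\ \text{ and }\ |g_i^k|\ge\mu,\qquad\text{or}\qquad |g_i^k|\le\mu_k\ \text{ and }\ x_i^k\ge\mu.$$

In the first case $x_i^{k+1}\le\mu_k+2\delta_ud(\mu_k)<\mu$, so the first case persists. This defines the partition.

By (A2) at a limit point, the columns of $A$ indexed by $\mathcal F$ span $\mathbb R^m$. We can therefore choose $z^{(i)}$ in the null space of $A$ with $i$th component one and all other components in $\mathcal I$ zero. Using it in (2.6) gives (4.4) with the remainder $O(\|g_{\mathcal F}\|+\lambda\delta)$ in place of $o(1)$.

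This remainder is bounded by (4.1). Hence $|\Delta x_i|/x_i$ is bounded for $i\in\mathcal I$. It is also bounded for $i\in\mathcal F$, so $\alpha^k$ is bounded away from zero. Now (4.3) gives $Q+\lambda\delta^2\to0$. Since $Dg\to0$, (4.1) yields

$$(\lambda\delta)^2\le2\|Dg\|\lambda\delta+C\lambda\delta^2\to0.$$

So the remainder tends to zero. ∎

By this lemma, $\mathcal N(x)$ is the same subspace $\mathcal N$ at all limit points.

**Lemma 4.4.** *Assume also (A3), and let $p$ be a limit point that violates (2.4). There are $\lambda_1,\delta_1>0$ such that, at every iterate sufficiently near $p$, every trial has $\lambda\ge\lambda_1$, and every trial with $\delta\le\delta_1$ has $\rho\ge\eta_2$.*

*Proof.* Choose $z\in\mathcal N$ with $z^T\nabla^2f(p)z<0$. Then

$$0\le z^TWz=z^THz+\sum_{j\in\mathcal F}\Big(\frac{|g_j|}{x_j}+\frac{\lambda}{d(x_j)^2}\Big)z_j^2.$$

Since $g_{\mathcal F}(p)=0$ and $p_{\mathcal F}>0$, this bounds $\lambda$ from below near $p$. Now apply (4.2). ∎

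**Theorem 4.5.** *Assume also (A3). Every limit point satisfies the KKT conditions in each of the following cases:*

*(a) $s^k\to0$;*

*(b) the capped version is used;*

*(c) $f$ is convex on the feasible set;*

*(d) $f$ is a polynomial of degree at most four.*

*In every run, the cap is applied only finitely often and at least one limit point satisfies (2.4).*

*Proof.* We use the following consequence of (4.4). For $i\in\mathcal I$, it is impossible that

$$g_i^k<0\ \text{ for all large }k\qquad\text{and}\qquad (z^{(i)})^TH^k\Delta x^k\to0. \tag{4.5}$$

Indeed, (4.5) would make $x_i^k$ eventually increasing, although $x_i^k\to0$.

*Case (a).* Here $\Delta x^k\to0$, because the step lengths are bounded away from zero. For $i\in\mathcal I$, the bound $|g_i^k|\ge\mu$ and the uniform continuity of $g$ show that the sign of $g_i^k$ is eventually constant. Since (4.5) is impossible, that sign is positive.

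*Case (b).* Suppose that $g_i^k<0$ for some $i\in\mathcal I$ and some sufficiently large $k$. Then $g_i^k\le-\mu<-x_i^k$, so $\delta^k\le\pi^k$. The step is therefore so short that $g_i^{k+1}<0$. By induction and Theorem 4.2, we obtain (4.5). Hence $g_{\mathcal I}^k>0$ for all large $k$. Since $g_{\mathcal F}^k\to0$ and $x_{\mathcal F}^k\ge\mu$, the cap is eventually inactive.

*Case (c).* Let $p$ and $q$ be limit points. Then $f(p)=f(q)$ and $\nabla f(p)^T(q-p)=0$. The convex function $f(x)-\nabla f(p)^Tx$ attains its minimum over the feasible set at $p$, and hence also at $q$. Its derivative at $q$ in the feasible direction $z^{(i)}$ is $g_i(q)-g_i(p)$, so this number is nonnegative. By symmetry it is zero. Thus $g_i^k$ converges.

Also, $H^k$ is bounded and positive semidefinite on the null space of $A$, and $\Delta x^TH\Delta x\le Q\to0$. So $(z^{(i)})^TH\Delta x\to0$. Since (4.5) is impossible, the limit of $g_i^k$ is positive.

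*Case (d).* By (a) and (b), it suffices to prove $s^k\to0$ for the plain version. Suppose instead that $x^k\to p$ and $x^{k+1}\to q\ne p$ along a subsequence. Along it, $\delta^k$ is bounded away from zero. Since $\lambda^k(\delta^k)^2\to0$, Lemma 4.4 shows that $p$ satisfies (2.4).

If $q$ violated (2.4), the same lemma would give $\lambda^{k+1}\ge\lambda_1$ and $\delta^{k+1}\ge\tau_1\min(\delta^k,\delta_1)$. This is impossible for the same reason, so $q$ also satisfies (2.4).

Put $z=q-p\in\mathcal N$. From $s^THs\le\alpha^2Q\to0$ and (2.4), we get $z^T\nabla^2f(p)z=0$. The polynomial $f(p+tz)-f(p)$ therefore has a triple zero at $0$ and a double zero at $1$. Its degree is at most four, so it vanishes identically. In particular, $z^T\nabla^2f(q)z=0$.

By (2.4), both $\nabla^2f(p)z$ and $\nabla^2f(q)z$ are orthogonal to $\mathcal N$. For every $v\in\mathcal N$, the polynomial $v^T\nabla f(p+tz)$ thus has double zeros at $0$ and $1$. Its degree is at most three, so it also vanishes identically.

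The feasible part of the line $p+tz$ lies in $\mathcal L$, so it has an endpoint $\hat x$. There $\hat x_{\mathcal I}=0$, and $\hat x_j=0$ for some $j\in\mathcal F$. Since $\nabla f(\hat x)\perp\mathcal N$, we have $(\nabla f(\hat x)+A^Tw)_{\mathcal F}=0$ for some $w$. This contradicts (A3).

Finally, suppose that all limit points violate (2.4). By compactness, Lemma 4.4 holds with common $\lambda_1$ and $\delta_1$ at all late iterates. The cap is eventually inactive, so $\delta^k$ is bounded away from zero. This contradicts $\lambda^k(\delta^k)^2\to0$. ∎

### 4.2. Quadratic Convergence

Condition (1.3) is compatible with $\omega(0+)=0$, which lets the Newton step fit inside the trust region.

**Theorem 4.6.** *Assume also (A3), and let $x^*$ be a limit point at which $\nabla^2f$ is positive definite on $\mathcal N$. Then $x^k\to x^*$, and $x^*$ satisfies the KKT conditions. Suppose in addition that $\omega(0+)=0$, that $\nabla^2f$ is Lipschitz continuous near $x^*$, and that either $x^*$ has a zero component or $\tau_\alpha=1$. Then*

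$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\qquad\text{for all large }k.$$

*Proof.* For $i\in\mathcal I$, the entry $|g_i|/x_i$ tends to infinity as $x\to x^*$. Since $\nabla^2f(x^*)$ is positive definite on $\mathcal N$, it follows that

$$v^TMv\ge c\|v\|^2\qquad\text{whenever }Av=0, \tag{4.6}$$

for all interior $x$ near $x^*$.

Every limit point is a critical point of $f$ on $x^*+\mathcal N$, and $x^*$ is a nondegenerate one. Choose a closed ball about $x^*$ that contains no other limit point and on which (4.6) holds. Late iterates in this ball lie in the concentric ball of half the radius. Their steps tend to zero, because $c\|\Delta x\|^2\le Q\to0$. So the sequence eventually stays in the ball and converges to $x^*$. Theorem 4.5(a) gives $g_{\mathcal I}(x^*)>0$.

Let $e=\|x-x^*\|$. Let $\Delta^N$ minimize $\psi$ on the null space of $A$, and put $z=x+\Delta^N-x^*$. Since $g$ is Lipschitz continuous near $x^*$, the vector $X^{-1}|G|(x-x^*)$ has components $g_i$ on $\mathcal I$ and $O(e^2)$ on $\mathcal F$. For $Av=0$ we therefore have

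$$v^TMz=v^T\big(M(x-x^*)-\nabla f(x)\big)=\sum_{i\in\mathcal I}v_i\big(g_i-g_i(x^*)\big)+O(e^2\|v\|). \tag{4.7}$$

Taking $v=z$ gives $z=O(e)$. Taking $v=z^{(i)}$ then gives $z_i=O(ex_i)$ for $i\in\mathcal I$.

Now take $v=z-\sum_{i\in\mathcal I}z_iz^{(i)}\in\mathcal N$. Since $v_{\mathcal I}=0$, only bounded entries of $M$ occur in $v^TM(z-v)$, and $z-v=O(e^2)$. So (4.7) gives $v^TMv=O(e^2\|v\|)$. We conclude that

$$x+\Delta^N-x^*=O(e^2),\qquad \Delta_i^N=-x_i(1+O(e))\quad(i\in\mathcal I). \tag{4.8}$$

For every trial radius, $c\|\Delta x\|^2\le-\psi(\Delta x)\le-\psi(\Delta^N)=O(e)$, and $-\psi(s)\ge c\|s\|^2$. Hence $\rho\to1$ for all trials, and the radius is eventually nondecreasing. By (4.8) and $\omega(0+)=0$, we have $\|D^{-1}\Delta^N\|\to0$. So $\Delta x=\Delta^N$ for large $k$.

Finally, $\theta=O(e)$. By (4.8), $\beta=1+O(e)$ if $\mathcal I\ne\emptyset$, and $\beta\to\infty$ otherwise. Under our hypotheses $\alpha=1+O(e)$ in either case, and the result follows from (4.8). ∎

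The last hypothesis is forced by the rule (2.8). If $x^*>0$ and $\tau_\alpha>1$, that rule eventually multiplies every Newton step by $\tau_\alpha$. The hypothesis $\omega(0+)=0$ cannot simply be omitted either. If $\omega(0+)>\tau_\alpha\delta_u$, then $x^{k+1}\ge(1-\tau_\alpha\delta_u/\omega(0+))x^k$, which excludes superlinear convergence to the boundary.

We now drop the standing assumption (1.3) and state the characterization.

**Corollary 4.7.** *For any scaling $d$ and any values of the parameters, the following are equivalent.*

*(i) $\int_0^1dt/d(t)=\infty$.*

*(ii) Whenever (A1) and (A2) hold, all limit points of the plain version satisfy complementarity.*

*(iii) Whenever (A1)–(A3) hold and $f$ is convex on the feasible set, all limit points of the plain version are optimal.*

*(iv) Whenever (A1)–(A3) hold, all limit points of the capped version satisfy the KKT conditions.*

*Proof.* By Theorems 4.2 and 4.5, (i) implies the other statements. If (i) fails, Theorem 3.5 contradicts each of them. ∎

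## 5. Failure of the Sign Condition in Degree Five

We now show that the degree in Theorem 4.5(d) cannot be raised. The example uses only Newton directions inside the trust region, so it applies both to $\sqrt t$ and to $t\log(e+1/t)$. In this section, subscripts $k$ count iterations.

**Theorem 5.1.** *Let $d$ be a scaling with $\omega(0+)=0$. There are a problem with a polynomial objective of degree five that satisfies (A1)–(A3), and an interior starting point, for which the plain version of TR($d$) has exactly two limit points. Neither satisfies the KKT conditions.*

*Proof.* Write $\alpha=\tau_\alpha$. For a large $K$, to be fixed below, define $q\in(0,1)$ and $a\in(0,3)$ by

$$q=\alpha-1+\frac4{K-1},\qquad 1+\alpha-\frac{4a}{1+a}=\frac{q^3}2.$$

Let $\phi(t)=(t^2-1)^2$, and consider

$$f=y\phi(t)+\tfrac12y^2+u^2(K-t^2)-z(1+at^2)$$

on the box $|t|\le2$, $|y|\le10$, $|u|\le1$, $0\le z\le1$. To obtain the form (1.1), represent each coordinate $\xi$ by its distances $\xi_-$ and $\xi_+$ to its two bounds, with their sum fixed. Then (A1) and (A2) hold.

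Complementarity says that $f_\xi=0$ for each coordinate that is not at a bound. For (A3) we must check that $f_\xi\ne0$ for the others. We have $f_z<0$ everywhere, $f_u\ne0$ at $u=\pm1$, and $f_y=\phi+y\ne0$ at $y=\pm10$. At $t=\pm2$, complementarity forces $y\in\{-9,\pm10\}$, so $f_t=\pm(24y-4u^2-4az)\ne0$. Thus (A3) holds.

Since $f_z<0$, every KKT point has $z=1$. We construct a run whose limit points are $(\pm1,0,0,0)$.

*Step 1: the Newton equations.* The two components of $g$ belonging to $\xi$ are $f_\xi\xi_+/(\xi_-+\xi_+)$ and $-f_\xi\xi_-/(\xi_-+\xi_+)$. In box coordinates, therefore,

$$M=\nabla^2f+\operatorname{diag}(\chi_\xi|f_\xi|),\qquad \chi_\xi=\frac{\xi_+/\xi_-+\xi_-/\xi_+}{\xi_-+\xi_+}.$$

In particular, $\chi_t=5/6$ at $t=\pm1$, and $1/\chi_z=z(1+O(z))$. The equations $Ms=-\alpha\nabla f$ are

$$s_u=-\frac{u}{1+\chi_u|u|}\Big(\alpha-\frac{2ts_t}{K-t^2}\Big),\qquad s_z=\frac1{\chi_z}\Big(\alpha+\frac{2ats_t}{1+at^2}\Big), \tag{5.1}$$

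$$y\,\phi''s_t=-\alpha f_t+(2u^2+2az-\chi_t|f_t|)s_t-\phi's_y+4tus_u+2ats_z, \tag{5.2}$$

$$\phi's_t=-\alpha(\phi+y)-(1+\chi_y|f_y|)s_y. \tag{5.3}$$

*Step 2: a sequence that solves them.* Let $V_k=V_0q^k$, where $V_0>0$ is small. Below, $o(1)$ refers to $V_0\to0$ with $K$ fixed, and all estimates are uniform in $k$. Let $\mathcal C$ be the set of sequences $(e_k,y_k)_{k\ge0}$ with $|e_k|,|y_k|\le V_k^2$. It is a compact convex subset of $\ell^2\times\ell^2$.

Given a member of $\mathcal C$, put

$$t_k=(-1)^k(1+e_k),\qquad s_t=t_{k+1}-t_k,\qquad s_y=y_{k+1}-y_k.$$

Then $t_ks_t=-2+O(V_k^2)$. Starting from $u_0=V_0$ and $z_0=V_0^3$, define $u_{k+1}=u_k+s_u$ and $z_{k+1}=z_k+s_z$ by (5.1). This gives

$$u_{k+1}=-qu_k\big(1+O(V_k^2+|u_k|)\big),\qquad z_{k+1}=z_k\big(q^3/2+O(V_k^2+z_k)\big).$$

Since $\sum_kV_k=O(V_0)$, induction yields

$$|u_k|=V_k(1+o(1)),\qquad 0<z_k\le V_k^3.$$

At these points, $\phi'=O(V_k^2)$, $\phi=O(V_k^4)$ and $f_t=-2t_ku_k^2+O(V_k^3)$.

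Define $\hat y_k$ as the right side of (5.2) divided by $\phi''(t_k)s_t$. Since $\phi'(t_k)=4t_k(2+e_k)e_k$, define $\hat e_k$ as the right side of (5.3) divided by $4t_k(2+e_k)s_t$.

Both divisors have absolute value $16+o(1)$. The right sides of (5.2) and (5.3) are bounded in absolute value by

$$\big(4+\tfrac23+8+o(1)\big)V_k^2\qquad\text{and}\qquad(4+o(1))V_k^2,$$

respectively. So for small $V_0$, the map $(e,y)\mapsto(\hat e,\hat y)$ sends $\mathcal C$ into itself.

Each new coordinate depends continuously on finitely many old ones, so the map is continuous on $\mathcal C$. By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. A fixed point gives interior points $(t_k,y_k,u_k,z_k)$ whose successive differences satisfy (5.1)–(5.3).

*Step 3: the models are strictly convex.* The block of $M$ belonging to $y,u,z$ is diagonal and positive. Let $\Sigma$ be its Schur complement. Eliminating these three variables gives

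$$\Sigma s_t=-\alpha\Big(f_t-\sum_{\xi\in\{y,u,z\}}\frac{M_{t\xi}f_\xi}{M_{\xi\xi}}\Big)=-\alpha\big(2tu^2+O(V_k^3)\big).$$

Hence $\Sigma=\alpha V_k^2(1+o(1))>0$. Thus $M$ is positive definite, and $s/\alpha$ is the unique minimizer of the model.

*Step 4: the radius never decreases.* We have $\psi(s)=(1-\alpha/2)\nabla f^Ts$ and

$$\nabla f^Ts=-\big(2\alpha(K-1)+4\big)u_k^2+O(V_k^3)\le-2KV_k^2.$$

The remainder $E$ in (2.9) comes only from the terms $y\phi(t)-u^2t^2-azt^2$. The quantities $|y|,|s_y|,u^2,s_u^2,z,|s_z|$ are at most $5V_k^2$, while $|t|$, $|s_t|$ and $a$ are at most $3$. So $|E|\le C_2V_k^2$ with an absolute constant $C_2$, and

$$|\rho-1|\le\frac{C_2}{(2-\alpha)K}.$$

Fix $K$ so large that this is less than $1-\eta_2$, and then fix a sufficiently small $V_0$.

*Step 5: the choice of units.* For each of the eight nonnegative variables, the constructed steps satisfy

$$|s_i|\le3x_i,\qquad x_i+s_i\ge\tfrac14q^3x_i.$$

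Pass to $(P_\varepsilon)$. By (3.1) and $\omega(0+)=0$, the vector $s/\alpha$ lies inside the trust region of radius $\delta_0$ at every iteration when $\varepsilon$ is small. It is therefore the solution of (2.5).

Also $\beta\ge\alpha/(1-q^3/4)$, while $\theta=O(\varepsilon^2)$ uniformly in $k$. For small $\varepsilon$ we get $\sigma\beta\ge\alpha$, so (2.8) selects the step length $\tau_\alpha$. The algorithm thus generates exactly the constructed sequence. ∎

## 6. Concluding Remarks

The comparison test of IPTR cannot be deleted, even for nondegenerate linear programs. Within the class of scalings considered here, (1.3) is exactly the condition under which the trust region step alone forces complementarity. The sign condition is a separate matter. Under (A1)–(A3) and (1.3), it holds automatically for convex objectives and for polynomials of degree at most four. It can fail in degree five, and a cap on the radius restores it for all $C^2$ objectives.

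Some questions remain. For linear programs alone, our results settle the scalings $t\log^a(e^a+1/t)$, but not intermediate ones of order $t\log(1/t)(\log\log(1/t))^2$. Theorem 5.1 provides one starting point, whereas the examples of Section 3 provide open sets. Finally, Theorem 4.2 may rest on a slowly divergent series, and we make no claim about iteration complexity or practical efficiency.
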